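# Asymptotic exactness of sequential copula sampling for ensemble forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate ensemble forecasts are often built by fixing $M$ quantiles of each margin and letting a copula decide which quantiles belong to the same member. Allen, Ginsbourger and Ziegel proposed doing this one member at a time: draw a combination of quantile levels with probability proportional to the copula density, discard the levels used, and repeat. We ask which distribution this produces. For every smooth, positive copula density in any dimension, we show that the law of the whole ensemble approaches, in total variation, that of an independent sample conditioned to have the prescribed margins. Unless the coordinates are pairwise independent, the distance is exactly $M^{-\gamma+o(1)}$. Here $\gamma=\min\{1/2,(1-\lambda)/(2\lambda)\}$, and $\lambda$ is a multivariate version of the maximal correlation. Convergence also holds for weakly correlated Gaussian copulas. As a by-product, Mallows-type permutations with a smooth cost, and their higher-dimensional analogues, can be sampled in linear time with vanishing error.

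## 1 Introduction

A multivariate forecast is commonly issued as a finite ensemble, even when its margins and copula are known. Drawing the members independently adds avoidable noise to the margins. A standard remedy is to use equidistant quantiles in each margin, so that only the way they are combined remains to be chosen (Schefzik et al., 2013).

Fix a dimension $d\ge2$, and consider the *levels* $\tau_i=i/(M+1)$, $i=1,\dots,M$. A *cell* is a point of $\{\tau_1,\dots,\tau_M\}^d$. A *Latin ensemble* $\sigma$ is an unordered set of $M$ cells that uses every level once in every coordinate. Its likelihood under a copula density $c$ is $c(\sigma)=\prod_{x\in\sigma}c(x)$.

In the appendix of their paper on weighted kernel scores, Allen et al. (2022) note that there are too many Latin ensembles for their likelihoods to be compared, and they propose a sequential substitute. They find numerically that it scores better than independent sampling, but they do not study its law.

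**Definition 1.** The *sequential law* $\mu_M$ is the law of the Latin ensemble obtained by repeating the following step $M$ times: among the cells sharing no coordinate level with those already chosen, choose one with probability proportional to $c$. The *conditional law* is $\nu_M(\sigma)\propto c(\sigma)$.

The conditional law is that of $M$ independent cells, drawn with probabilities proportional to $c$ and conditioned to form a Latin ensemble. It is the natural meaning of a random sample with prescribed margins.

There is reason to doubt that $\mu_M$ resembles it. The sequential scheme never looks ahead, and its last member is forced. It is also unstable. Suppose that two coordinates are positively dependent, and that the unused levels happen to be too high in the first and too low in the second. The scarce low levels of the first coordinate then have the most partners and are used up fastest, so the imbalance grows.

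Call $c$ *regular* if it is positive and of class $C^d$ on the closed cube $[0,1]^d$. For a random vector $(U_1,\dots,U_d)$ with density $c$, put
$$
\lambda=1-\inf_{f_1,\dots,f_d}\frac{\operatorname{Var}\sum_jf_j(U_j)}{\sum_j\operatorname{Var}f_j(U_j)},
\qquad
\gamma=\begin{cases}1/2,&\lambda\le1/2,\\[2pt] (1-\lambda)/(2\lambda),&\lambda>1/2.\end{cases}
$$
For regular $c$ we have $0\le\lambda<1$, and hence $\gamma>0$.

**Theorem 1.** *If $c$ is regular, then $d_{\mathrm{TV}}(\mu_M,\nu_M)\le M^{-\gamma+o(1)}$ as $M\to\infty$. If the coordinates are not pairwise independent, then*
$$
d_{\mathrm{TV}}(\mu_M,\nu_M)=M^{-\gamma+o(1)}.
$$

The instability therefore determines the rate once $\lambda>1/2$, but it never prevents convergence.

The sequential scheme has appeared in other settings. For $d=2$ and finitely many types, it is the jump chain of the Poisson encounter-mating model, whose fluid limit was obtained by Gün and Yilmaz (2017). Kwan et al. (2024) use it to construct nearly perfect hypergraph matchings, and thereby count perfect matchings up to a factor $e^{o(M)}$. Alimohammadi et al. (2021) study related row-by-row proposals, corrected by importance weights. Sequential generation is known to be asymptotically uniform for sparse graphs with given degrees (Steger and Wormald, 1999; Bayati et al., 2010). We borrow from that literature the idea of summing over the orders in which an output can arise.

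For $d=2$, the law $\nu_M$ is a Mallows-type measure on permutations (Mukherjee, 2016). Duan et al. (2026) recently obtained its partition function asymptotics and a central limit theorem for its linear statistics. Markov chain methods sample such laws to any accuracy, for far more general weights, in polynomial but superlinear time (Jerrum et al., 2004; Chen et al., 2026). To our knowledge, no earlier result shows that the uncorrected sequential scheme is close to $\nu_M$ in total variation, even for $d=2$.

Section 2 gives consequences of Theorem 1 and a version for Gaussian copulas. Section 3 presents the four propositions on which the theorem rests, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Sequential and conditional ensembles

### 2.1 Definitions and properties

Let $c$ be regular, with $0<a\le c\le b$ and bivariate margins $c_{jk}$. Let $H$ be the Hilbert space of $d$-tuples of mean-zero functions in $L^2[0,1]$, and define
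$$
(Bf)_j(u)=\sum_{k\ne j}\int c_{jk}(u,v)f_k(v)\,\mathrm dv .
$$
The operator $B$ is self-adjoint and Hilbert–Schmidt on $H$, and
$$
a\|f\|_H^2\le\int\Big(\sum_jf_j(u_j)\Big)^2c(u)\,\mathrm du=\langle f,(I+B)f\rangle\le d\|f\|_H^2 .
$$
Hence the spectrum of $B$ lies in $[-\lambda,d-1]$, with $\lambda\le1-a$. If $\lambda>0$, then $-\lambda$ is an eigenvalue. Taking $f$ with two non-zero components, and changing the sign of one, shows that $\lambda=0$ only when $B=0$, that is, under pairwise independence.

The number $1-\lambda$ is the variance of the smallest additive principal component (Donnell et al., 1994). For $d=2$, $\lambda$ is the maximal correlation.

**Remark 1.** The Frank and Plackett copulas are regular, as are Bernstein copulas with positive coefficients. Since $\lambda$ is at least the modulus of every pairwise Spearman correlation, the slower regime occurs whenever one of these exceeds $1/2$.

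### 2.2 Scores and computation

By Theorem 1, the two ensembles can be coupled to be identical with probability at least $1-M^{-\gamma+o(1)}$. On that event they receive the same value of every weighted score of Allen et al. (2022), even if the weight function moves into the tails as $M$ grows. Every distributional limit theorem for one law also transfers to the other.

A sequential draw can be made by proposing an available cell uniformly and accepting it with probability $c(x)/b$. An ensemble then costs at most $(b/a)M$ evaluations of $c$ on average. This extends beyond copula models.

**Corollary 1.** *Let $\psi\in C^d([0,1]^d)$. There is a regular copula density $c$, not depending on $M$, for which $\nu_M(\sigma)\propto\exp\{-\sum_{x\in\sigma}\psi(x)\}$. This law can therefore be sampled, with total variation error tending to zero, using $O(M)$ expected evaluations of $c$.*

### 2.3 Gaussian copulas

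Allen et al. (2022) apply their scheme to a Gaussian copula, which is not regular. The method still applies when the correlations are weak.

**Theorem 2.** *There are constants $\rho_d,C_d>0$, with $C_d\rho_d<1/2$, such that the following holds. If $c$ is a Gaussian copula density whose largest off-diagonal correlation in modulus is $\rho\in(0,\rho_d]$, then $d_{\mathrm{TV}}(\mu_M,\nu_M)\le M^{-1/2+C_d\rho}$ for all large $M$.*

## 3 Comparing the two laws

### 3.1 Exchanges

We now omit the subscript $M$ from $\mu$ and $\nu$. An *exchange* swaps the $j$th coordinates of two members $x,y\in\sigma$, giving a Latin ensemble $\sigma^{x,y,j}$. Put
$$
\Gamma f(\sigma)=\sum_{j=1}^d\sum_{\{x,y\}\subset\sigma}\big(f(\sigma^{x,y,j})-f(\sigma)\big)^2 .
$$

**Proposition 1.** *Let $c$ be any positive function on the cells with $\max c/\min c\le\kappa$. There is a constant $C_d$ such that, if $M\ge C_d\kappa^2$, then for every $f$,*
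$$
\operatorname{Var}_\nu f\le\frac{C_d\kappa^2}{M}\,\mathbb E_\nu\Gamma f .
$$

Caputo (2008, Section 3.2) obtained such an inequality for $d=2$ and $\kappa$ close to one. Our proof applies the Bochner identity of Boudou et al. (2006) to a random subset of the ensemble. The use of positive definiteness in that identity follows Kondratiev et al. (2013).

### 3.2 The unused levels

In the rest of this section, $c$ is regular. When $n$ members remain to be drawn, let $P_{n,j}$ be the uniform distribution on the unused levels of coordinate $j$. Let $X_n$ be the next cell drawn, and let $\mathcal F_n$ denote the history so far. Thus $n$ runs down from $M$ to $1$. Define
$$
z_n=\int c\,\mathrm d\bigotimes_kP_{n,k},\qquad
h_{n,j}(u_j)=\frac1{z_n}\int c(u)\prod_{k\ne j}P_{n,k}(\mathrm du_k)-1 .
$$
Given $\mathcal F_n$, the coordinate $X_{n,j}$ has law $(1+h_{n,j})P_{n,j}$.

Let $U$ be Lebesgue measure on $[0,1]$, and put $\alpha_n=(P_{n,j}-U)_{j\le d}$. On signed measures we use the Hilbert norm
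$$
\|\alpha\|^2=\alpha([0,1])^2+\int_0^1\alpha([0,t])^2\,\mathrm dt,
$$
summed over components for tuples. So $\|\alpha_n\|^2$ is a sum of divergences of the continuous ranked probability score. The relevant scales are
$$
\Lambda=\max\{\lambda,1/2\},\qquad r=M^{1-1/(2\Lambda)}=M^{1/2-\gamma},\qquad\Delta_n=(r/n)^\Lambda .
$$

Write $Y\prec y$, or $Y=O_\prec(y)$, if for all $\varepsilon,D>0$ we have $\mathbb P(|Y|>M^\varepsilon y)\le M^{-D}$ for large $M$, uniformly in any indices. Such bounds hold simultaneously over polynomially many indices. They also pass to moments for variables bounded by a power of $M$.

**Proposition 2.** *We have $\|\alpha_n\|\prec\Delta_n$ and $\sup_u|h_{n,j}(u)|\prec\Delta_n$. Moreover, for $0\le n\le M$,*
$$
\sup_u\exp\Big\{-\sum_{m>n}h_{m,j}(u)/m\Big\}\prec1 .
$$

The change of regime at $1/2$ has the same origin as in generalised Pólya urns (see Janson, 2004). Above it, the amplified noise from early draws dominates the noise from recent ones.

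### 3.3 Upper and lower bounds

The bound $\Delta_n$ reaches one when $r$ members remain, and $r=o(\sqrt M)$. Once the order of drawing is forgotten, these last members are hidden among the others. The next proposition makes this precise.

**Proposition 3.** *Let $f=(\mu/\nu)^{1/2}$. For every $\varepsilon>0$ and all large $M$, we have $\mathbb E_\nu\Gamma f\le M^\varepsilon r^2$.*

The scheme does leave a trace, in the form of an excess of cells with low density. Let $Q(\sigma)=M^{-1}\sum_{x\in\sigma}1/c(x)$.

**Proposition 4.** *If $0<\lambda\le1/2$, then $\liminf M(\mathbb E_\mu Q-1)/\log M>0$. If $\lambda>1/2$, then $\mathbb E_\mu Q-1\ge rM^{-1-\varepsilon}$ for every $\varepsilon>0$ and all large $M$.*

## 4 Discussion

The sequential scheme was introduced as a computational shortcut. For regular copulas it is an asymptotically exact sampler of the likelihood-weighted law, and its error exponent depends only on the bivariate margins. The results are asymptotic, and they give no numerical guarantee at operational ensemble sizes.

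We have not treated tail-dependent copulas or strongly correlated Gaussian copulas. A heuristic calculation, which we have not made rigorous, suggests that the latter behave differently. For $d=2$ and correlation $\rho>1/2$, the last member should have normal scores near $\pm(t,-t)$, where $t^2=2\log r$ and $r=M^{1-1/(2\rho)}$. An independent sample contains about $Me^{-t^2/(1-\rho)}$ such points, and this tends to zero when $\rho^2+\rho>1$. We therefore conjecture that convergence in total variation breaks down at $|\rho|=(\sqrt5-1)/2$.

## Appendix

Constants $C$ may change between lines and do not depend on $M$. Direct summation gives
$$
\sum_{m>n}\frac{\Delta_m}m\le2\Delta_n,\qquad\sum_{n\le M}\Delta_n\le C\sqrt M,\qquad\sum_{n\le M}\min\{\Delta_n,1\}^2\le Cr\log M.\tag{1}
$$

We use two published inequalities. The first concerns a Hilbert-space martingale started at zero, with increments of norm at most $b_m$. Its norm exceeds $t$ with probability at most $2\exp\{-t^2/(2\sum b_m^2)\}$ (Pinelis, 1994). The second is that a uniform permutation $\pi$ of $m$ objects satisfies
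$$
\operatorname{Var}f\le\frac1{2m}\,\mathbb E\sum_{i<k}\big(f(\pi\circ(i\,k))-f(\pi)\big)^2\tag{2}
$$
(Diaconis and Shahshahani, 1981).

### Proof of Proposition 1

*Marking.* Rescale $c$ so that $2\le c\le2\kappa$, and let $m_0=\lceil4\kappa\rceil$. Draw $\sigma\sim\nu$, and mark each $x\in\sigma$ independently with probability $1-1/c(x)$. Let $\eta$ be the marked set and put $m=M-|\eta|$. Condition on $m\ge m_0$. All expectations below refer to this conditioned law.

Before conditioning, $m$ given $\sigma$ dominates a binomial variable with parameters $M$ and $1/(2\kappa)$. For $M\ge20\kappa^2$, Chebyshev's inequality shows that the conditioning event has probability at least $1/2$ given any $\sigma$. Hence the new law of $\sigma$ is within a factor of two of $\nu$, and $\mathbb E[1/m\mid\sigma]\le8\kappa/M$. It therefore suffices to prove
$$
\operatorname{Var}f\le C_d\kappa\,\mathbb E[\Gamma f/m].\tag{3}
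$$

The pair $(\sigma,\eta)$ has weight $\prod_{x\in\eta}(c(x)-1)$. Given $\eta$, the ensemble $\sigma$ is thus a uniform Latin completion of $\eta$, and $\eta$ has law
$$
\pi(\eta)\propto(m!)^{d-1}\prod_{x\in\eta}(c(x)-1),\qquad m\ge m_0 .
$$

*A spectral gap for $\pi$.* Consider the chain that deletes each cell of $\eta$ at rate one and adds the cell $x$ at rate $p_x=p(\eta,x)$. Here $p_x=(c(x)-1)m^{1-d}$ if $m>m_0$ and $x$ is one of the $m^d$ available cells, and $p_x=0$ otherwise. The chain is irreducible and reversible for $\pi$, and
$$
\mathbb E\sum_{x\in\eta}G(\eta\setminus x,x)=\mathbb E\sum_xp_xG(\eta,x)\quad\text{for every }G.\tag{4}
$$

For a function $g$, put
$$
u_x=g(\eta\cup x)-g(\eta),\qquad u_{xy}=g(\eta\cup x\cup y)-g(\eta\cup x)-g(\eta\cup y)+g(\eta).
$$
Let $p_{xy}=p(\eta,x)p(\eta\cup x,y)$, which is symmetric in $x$ and $y$. The Dirichlet form is $\mathcal E=\mathbb E\sum_xp_xu_x^2$. The generator is $\mathcal Lg=I_+-I_-$, where $I_+=\sum_xp_xu_x$ and $I_-=\sum_{x\in\eta}(g(\eta)-g(\eta\setminus x))$. By (4),
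$$
\mathbb EI_-^2=\mathcal E+\mathbb E\sum_{x,y}p_{xy}(u_x+u_{xy})(u_y+u_{xy}),\qquad
\mathbb EI_+I_-=\mathbb E\sum_{x,y}p_{xy}u_x(u_y+u_{xy}).
$$
Consequently,
$$
\mathbb E(\mathcal Lg)^2=\mathcal E+\mathbb E\sum_{x,y}p_{xy}u_{xy}^2+\mathbb E\sum_{x,y}(p_xp_y-p_{xy})u_xu_y .
$$

If $m\le m_0+1$, then $p_{xy}=0$ and the last sum is a square. Otherwise, it is a quadratic form in the vector $(p_xu_x)$, with matrix
$$
J^{\otimes d}-\Big(\frac m{m-1}\Big)^{d-1}(J-I)^{\otimes d},
$$
where $J$ is the $m\times m$ matrix of ones. The eigenvalues of this matrix are $m^{d-1}$ and $(-1)^{k+1}m^{d-1}(m-1)^{1-k}$ for $1\le k\le d$. The form is therefore at least
$$
-\frac{m^{d-1}}{m-1}\sum_xp_x^2u_x^2\ge-\frac{2\kappa}{m-1}\sum_xp_xu_x^2\ge-\frac12\sum_xp_xu_x^2 .
$$
Thus $\mathbb E(\mathcal Lg)^2\ge\mathcal E/2$. Applied to eigenfunctions of $\mathcal L$, this shows that the spectral gap is at least $1/2$. Hence $\operatorname{Var}_\pi g\le2\mathcal E$.

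*Return to $\sigma$.* Encode a uniform completion of $\eta$ by $d-1$ independent uniform bijections, from the unused levels of coordinate $1$ to those of the other coordinates. By (2) and tensorisation,
$$
\mathbb E\operatorname{Var}(f\mid\eta)\le\mathbb E[\Gamma f/(2m)].
$$

Now take $g=\mathbb E[f\mid\eta]$. An available cell $x$ can be forced into the completion by at most one exchange in each of the coordinates $2,\dots,d$. The result is a uniform completion of $\eta\cup x$.

Let $x$ be uniform among the available cells. Just before the exchange in coordinate $j$, the ensemble is a uniform completion of $\eta$, independent of $(x_1,x_j)$. That exchange involves any given pair of unmarked members with probability $2/m^2$. The Cauchy–Schwarz inequality and the bound $p_x\le2\kappa m^{1-d}$ then give $\mathcal E\le4\kappa(d-1)\mathbb E[\Gamma f/m]$. The law of total variance yields (3). ∎

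### Proof of Proposition 2

Integration by parts in each variable gives, for $A\subset\{1,\dots,d\}$ and signed measures $\alpha_k$ and $\alpha$,
$$
\Big|\int g\,\mathrm d\bigotimes_{k\in A}\alpha_k\Big|\le C\|g\|_{C^{|A|}}\prod_{k\in A}\|\alpha_k\|,\qquad\|g\alpha\|\le C\|g\|_{C^1}\|\alpha\|.\tag{5}
$$
Extend $B$ to tuples of measures of mass zero, and identify a function in $H$ with the measure having that density. Expand $P_{n,k}=U+\alpha_{n,k}$, and use (5), the uniform margins of $c$, and the bounds $z_n\ge a$ and $\|\alpha_n\|\le\sqrt d$. This gives
$$
z_n=1+O(\|\alpha_n\|^2),\qquad\|B\alpha_n\|_{C^1}\le C\|\alpha_n\|,\qquad\|h_n-B\alpha_n\|_{C^1}\le C\|\alpha_n\|^2.\tag{6}
$$

*The recursion.* We have $P_{n-1,j}=P_{n,j}+(P_{n,j}-\delta_{X_{n,j}})/(n-1)$. The measures $\xi_{n,j}=(1+h_{n,j})P_{n,j}-\delta_{X_{n,j}}$ are bounded martingale differences. By (5) and (6),
$$
\alpha_{n-1}=\Big(I-\frac B{n-1}\Big)\alpha_n+\frac{\xi_n+\omega_n}{n-1},\qquad\|\omega_n\|\le C\|\alpha_n\|^2,
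$$
where all the measures have mass zero.

Let $\Psi_{n,m}=\prod_{i=n}^{m-1}(I-B/i)$. By the spectral theorem, its norm on $H$ is at most $C(m/n)^\Lambda$. The same bound holds for the norm $\|\cdot\|$, because
$$
\Psi_{n,m}\alpha=\alpha-\sum_{i=n}^{m-1}i^{-1}\Psi_{n,i}B\alpha,
$$
while $\|B\alpha\|_H\le C\|\alpha\|$ and $\|\cdot\|\le C\|\cdot\|_H$. Solving the recursion gives
$$
\alpha_n=N_n+\Psi_{n,M}\alpha_M+\sum_{m>n}\frac{\Psi_{n,m-1}\omega_m}{m-1},\qquad N_n=\sum_{m>n}\frac{\Psi_{n,m-1}\xi_m}{m-1}.\tag{7}
$$

The squared bounds on the increments of $N_n$ sum to at most $C\sum_{m>n}(m/n)^{2\Lambda}m^{-2}\le C\Delta_n^2\log(M/n)$. Hence
$$
\|N_n\|\prec\Delta_n,\qquad\mathbb E\|N_n\|^2\le C\Delta_n^2\log(M/n).\tag{8}
$$
Since $\|\alpha_M\|\le C/M$, the second term in (7) has norm at most $C\Delta_nM^{-1/2}\le C\Delta_n^2$.

Work on the event that $\|N_n\|\le M^\varepsilon\Delta_n$ for all $n$. Suppose that $\|\alpha_m\|\le2M^\varepsilon\Delta_m$ for all $m>n$. Since $(m/n)^\Lambda\Delta_m=\Delta_n$, equation (1) bounds the last term of (7) by $CM^{2\varepsilon}\Delta_n^2$. By downward induction, $\|\alpha_n\|\le2M^\varepsilon\Delta_n$ for as long as $\Delta_n\le M^{-2\varepsilon}$. For smaller $n$, use $\|\alpha_n\|\le\sqrt d$.

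As $\varepsilon$ is arbitrary, $\|\alpha_n\|\prec\Delta_n$, and (6) gives the bound on $h_n$. Substituting back into (7) also gives
$$
\|\alpha_n-N_n\|\prec\Delta_n^2.\tag{9}
$$

*The last assertion.* Fix $j$ and an interval $I\subset[0,1]$ of length $1/\log M$. Let $V_n$ be the number of unused levels of coordinate $j$ in $I$. Then $V_n\le n$ and $V_M\ge M/(2\log M)$.

Put $\bar h_m=\sup_I(1+h_{m,j})/m$. The draw $X_m$ lowers $V$ by one with conditional probability at most $V_m\bar h_m$. For an integer $p\ge1$, define
$$
Y_n=\frac{\exp\{-p\sum_{m>n}\bar h_m\}}{(V_n+1)\cdots(V_n+p)} .
$$
Lowering $V$ multiplies the reciprocal of the denominator by $1+p/V$. Since $1+p\bar h_m\le e^{p\bar h_m}$, the process $Y_n$ is a supermartingale as $n$ decreases. Markov's inequality, with $p$ arbitrarily large, gives $\exp\{-\sum_{m>n}\bar h_m\}\prec(n+1)/M$.

By (6), the functions $h_{m,j}$ are uniformly Lipschitz. So for all $u\in I$,
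$$
\sum_{m>n}\bar h_m\le\log\frac M{n+1}+\sum_{m>n}\frac{h_{m,j}(u)}m+C .
$$
Covering $[0,1]$ by $O(\log M)$ such intervals completes the proof. ∎

### Proof of Proposition 3

*Reduction to two members.* Write $\mu(\sigma)=c(\sigma)L(\sigma)$, where $L(\sigma)$ is the sum of $\prod_n(n^dz_n)^{-1}$ over all orders of drawing $\sigma$. Fix an exchange that turns $x,y\in\sigma$ into $x',y'$, and fix an order $o$ of the other $M-2$ members.

Let $\zeta_m$ be the average of $c$ over the grid spanned by the levels of the last $m$ members of $o$. Define $\zeta_m(y)$ and $\zeta_m(x,y)$ in the same way, after adjoining the levels of the indicated cells.

Suppose that $x$ is drawn when $k$ of the other members remain, and that $y$ is drawn later, when $l\le k$ of them remain. This order contributes $(M!)^{-d}\big(\prod_{m=1}^{M-2}\zeta_m^{-1}\big)W_{kl}$ to $L(\sigma)$, where
$$
W_{kl}=\frac1{\zeta_k(x,y)\,\zeta_l(y)}\prod_{m=k+1}^{M-2}\frac{\zeta_m}{\zeta_m(x,y)}\prod_{m=l+1}^k\frac{\zeta_m}{\zeta_m(y)} .\tag{10}
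$$
The orders in which $y$ precedes $x$ are treated symmetrically. Let $A(x,y)$ be the sum of all these terms $W$, and define $A(x',y')$ using the same $o$. The prefactor depends only on $o$.

The triangle inequality in $\ell^2$ gives $(\sqrt{\sum_os_o}-\sqrt{\sum_ot_o})^2\le\sum_o(\sqrt{s_o}-\sqrt{t_o})^2$ for non-negative $s_o,t_o$. Since $f^2$ is proportional to $L$, it follows that
$$
\mathbb E_\nu\Gamma f\le\mathbb E\sum_{j,\{x,y\}}\Big(\sqrt{A(x',y')/A(x,y)}-1\Big)^2.\tag{11}
$$
The expectation on the right is over a run of the sequential scheme, and $o$ is the order induced by that run.

Adjoining levels increases the sum of $c$ over a grid, so
$$
\text{each ratio in (10) is at most }(1+2/m)^d.\tag{12}
$$
The term with $k=l=M-2$ is at least $b^{-2}$. Hence $A(x',y')/A(x,y)\le M^C$ always. There are $O(M^2)$ exchanges, so it suffices to prove, uniformly over them, that
$$
A(x',y')/A(x,y)=1+O_\prec(r/M).\tag{13}
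$$

*Expansion.* The last $m$ members of $o$ differ from the last $m$ members of the run in at most two cells. Averages of $c$ or its sections over the two grids therefore differ by $O(1/m)$. Expanding the product measures that define $\zeta_m(y)$ gives
$$
\log\frac{\zeta_m(y)}{\zeta_m}=\frac1m\sum_jh_{m,j}(y_j)+O(m^{-2}).\tag{14}
$$
The same expansion holds for $\zeta_m(x,y)$, with the contributions of both cells added. Put $z_0=1$ and
$$
\theta_k(x)=\sum_{m=k+1}^M\frac1m\sum_jh_{m,j}(x_j),\qquad g_k(x)=\frac{e^{-\theta_k(x)}}{z_k},\qquad G(x)=\sum_{k=0}^{M-2}g_k(x).
$$
By (14), a term with $x$ in position $k$ and $y$ in position $l$ equals
$$
g_k(x)g_l(y)\big\{1+O\big(1/(1+\min\{k,l\})\big)\big\}.
$$
Each pair $(k,l)$ occurs once, except that pairs with $k=l$ occur twice. Proposition 2 gives $\sup_xg_k(x)\prec1$, and hence
$$
A(x,y)=G(x)G(y)+O_\prec(M).
$$
This holds equally for $x',y'$, with the same function $G$.

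*Cancellation.* We always have $|\theta_k|\le C\log M$. Together with Proposition 2 and (1), this gives $\sup_x|\theta_k(x)|\prec\min\{\Delta_k,1\}$, where the right side is read as $1$ for $k=0$. Using $|e^{-\theta}-1+\theta|\le\theta^2\max\{1,e^{-\theta}\}$ and (1), we obtain
$$
G(x)=G_0-\ell(x)+O_\prec(r),\qquad G_0=\sum_k\frac1{z_k}\asymp M,\qquad\ell(x)=\sum_k\frac{\theta_k(x)}{z_k}\prec\sqrt M .
$$
Therefore
$$
A(x,y)=G_0^2-G_0\{\ell(x)+\ell(y)\}+O_\prec(Mr).\tag{15}
$$
The function $\ell$ is a sum of functions of single coordinates, so $\ell(x')+\ell(y')=\ell(x)+\ell(y)$. The explicit terms of (15) are thus unchanged by the exchange, and their sum is $G_0^2\{1+O_\prec(M^{-1/2})\}$. This proves (13). ∎

### Proof of Proposition 4

Since $\mathbb E[1/c(X_n)\mid\mathcal F_n]=1/z_n\ge2-z_n$, we have
$$
M(\mathbb E_\mu Q-1)\ge\sum_{n=1}^M(1-\mathbb Ez_n).\tag{16}
$$

*The drift of $z_n$.* For $A\subset\{1,\dots,d\}$, let $\chi_A$ be the chi-squared divergence of the conditional law of $(X_{n,j})_{j\in A}$ from $\bigotimes_{j\in A}P_{n,j}$. These quantities are bounded. Inclusion–exclusion over the $d$ deleted levels gives, for $n\ge2$,
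$$
\mathbb E[z_{n-1}\mid\mathcal F_n]=\frac{z_n}{(n-1)^d}\sum_A(-1)^{|A|}n^{d-|A|}(1+\chi_A)
=z_n\Big\{1+\Big(\frac n{n-1}\Big)^d\sum_{A\ne\emptyset}\frac{\chi_A}{(-n)^{|A|}}\Big\}.
$$
The terms with $|A|=1$ are non-positive. Also, $z_M=1+O(M^{-2})$ by (6). Hence
$$
\mathbb Ez_n-\mathbb Ez_{n-1}\ge-C/n^2,\qquad1-\mathbb Ez_n\ge-C/n.\tag{17}
$$

By (5) and (6),
$$
\sum_{|A|=1}\chi_A=\|B\alpha_n\|_H^2+O(\|\alpha_n\|^3),\qquad\sum_{|A|=2}\chi_A=\tfrac12\|B\|_{\mathrm{HS}}^2+O(\|\alpha_n\|).
$$
Fix a small $\varepsilon>0$. For $n\ge rM^\varepsilon$ we have $1/n\le\Delta_n^2\le M^{-\varepsilon}$. Equations (8) and (9) then give, uniformly in this range,
$$
\mathbb Ez_n-\mathbb Ez_{n-1}=\frac{\mathbb E\|BN_n\|_H^2}n-\frac{\|B\|_{\mathrm{HS}}^2}{2n^2}+o\Big(\frac{\Delta_n^2}n\Big).\tag{18}
$$

*The noise in each eigendirection.* Let $\varphi$ be a unit eigenvector of $B$ with eigenvalue $\beta\ne0$. Its components are $C^1$. Write $\alpha(\varphi)=\sum_j\int\varphi_j\,\mathrm d\alpha_j$. Then
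$$
(B\alpha)(\varphi)=\beta\,\alpha(\varphi),\qquad\mathbb E[\xi_m(\varphi)^2\mid\mathcal F_m]=1+\beta+O(\|\alpha_m\|).
$$
By orthogonality of the increments in (7), uniformly for $n\ge rM^\varepsilon$,
$$
\mathbb EN_n(\varphi)^2=(1+\beta+o(1))\sum_{m=n+1}^M(n/m)^{2\beta}m^{-2}.\tag{19}
$$
Moreover, $\|BN_n\|_H^2=\sum\beta^2N_n(\varphi)^2$, where the sum runs over an orthonormal family of such eigenvectors spanning the closure of the range of $B$.

*The case $\lambda>1/2$.* Let $n_0=\lceil rM^\varepsilon\rceil$ and $n_0<n\le2n_0$. Taking $\beta=-\lambda$ in (19) gives $\mathbb E\|BN_n\|_H^2\ge\Delta_n^2/C$, while $n\Delta_n^2\to\infty$. The sum of (18) over this range is therefore at least $M^{-2\varepsilon}/C$.

With (17), we obtain $1-\mathbb Ez_n\ge M^{-2\varepsilon}/C-C/n$ for all $n\le n_0$. So the right side of (16) is at least $rM^{-\varepsilon}/C-C\log M$. Since $r$ is a positive power of $M$ and $\varepsilon$ is arbitrary, the claim follows.

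*The case $0<\lambda\le1/2$.* Here $r=1$ and $\Delta_n^2=1/n$. For $M^\varepsilon\le n\le M^{1-\varepsilon}$, equation (19) shows that $n\mathbb EN_n(\varphi)^2$ tends uniformly to $(1+\beta)/(1+2\beta)$, read as $\infty$ if $\beta=-1/2$. This limit is at least $d/(2d-1)$, because $\beta\le d-1$.

Since $d/(2d-1)-1/2>1/(4d)$, Fatou's lemma and (18) give
$$
\mathbb Ez_n-\mathbb Ez_{n-1}\ge\kappa_0/n^2,\qquad\kappa_0=\|B\|_{\mathrm{HS}}^2/(8d)>0,
$$
throughout this range. Hence $1-\mathbb Ez_n\ge\kappa_0/(2n)$ for $M^\varepsilon\le n\le M^{1-2\varepsilon}$. Using (17) for the other values of $n$, the right side of (16) is at least
$$
\{\kappa_0(1-3\varepsilon)/2-3C\varepsilon-o(1)\}\log M,
$$
where $C$ does not depend on $\varepsilon$. Taking $\varepsilon$ small completes the proof. ∎

### Proof of Theorem 1

*Upper bound.* With $f=(\mu/\nu)^{1/2}$, the Cauchy–Schwarz inequality and Propositions 1 and 3 give
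$$
d_{\mathrm{TV}}(\mu,\nu)^2\le1-(\mathbb E_\nu f)^2=\operatorname{Var}_\nu f\le CM^{\varepsilon-1}r^2=CM^{\varepsilon-2\gamma}.
$$

*Lower bound.* Assume that $\lambda>0$. We modify $Q$ so that its mean under $\nu$ can be computed. Put
$$
q_j=\frac1M\sum_{x\in\sigma}\frac{\delta_{x_j}}{c(x)},\qquad F(\sigma)=\int c\,\mathrm d(q_1\otimes\dots\otimes q_d)-Q^{d-1}.
$$
Each $q_j$ has mass $Q$. The statistic $F$ is bounded, and an exchange changes it by $O(1/M)$.

Consider distinct members $x^1,\dots,x^d$ of $\sigma$. For each $k\ge2$, exchange the $k$th coordinates of $x^1$ and $x^k$. This gives members $y^1,\dots,y^d$ of a new ensemble $\sigma'$, with $y^1=(x^1_1,\dots,x^d_d)$. The operation is an involution on ensembles with $d$ labelled members, and
$$
\frac{c(\sigma)\,c(y^1)}{\prod_{k\ge1}c(x^k)}=\frac{c(\sigma')}{\prod_{k\ge2}c(y^k)} .
$$
Sum this identity over all ensembles and labelled members. Tuples with a repeated member form a fraction $O(1/M)$ of all tuples, so we obtain $\mathbb E_\nu F=O(1/M)$.

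Let $Z=\sqrt M(F-\mathbb E_\nu F)$. Proposition 1, applied to $Z^p$, gives
$$
\mathbb E_\nu Z^{2p}\le(\mathbb E_\nu Z^p)^2+C_p\,\mathbb E_\nu(1+|Z|)^{2p-2}.
$$
By induction on $p$, every moment of $Z$ is bounded. Hence $F\prec M^{-1/2}$ under $\nu$.

Under $\mu$, the measure $\delta_{X_{n,j}}/c(X_n)$ has conditional mean $P_{n,j}/z_n$. Thus $q_j-U$ is an average of $M$ bounded martingale differences, plus a term of norm at most $CM^{-1}\sum_n\|\alpha_n\|$. By Proposition 2 and (1), $\|q_j-U\|\prec M^{-1/2}$. Furthermore, (8) and (9) give
$$
\sum_n(\mathbb E\|\alpha_n\|^2)^{1/2}\le C\sum_n\Delta_n\sqrt{\log(M/n)}+M^\varepsilon r=O(\sqrt M)
$$
for small $\varepsilon$, since $\Lambda<1$. Hence $\mathbb E_\mu\|q_j-U\|^2=O(1/M)$.

Expanding $F$ around $q_j=U$, using (5) and the uniform margins of $c$, yields
$$
F=Q-1+O\Big(\sum_j\|q_j-U\|^2\Big).
$$
It follows that $F\prec M^{-1/2}$ under $\mu$ as well. By Proposition 4, in both regimes, $\mathbb E_\mu F-\mathbb E_\nu F\ge rM^{-1-\varepsilon}$ for every $\varepsilon>0$ and all large $M$. Truncating $F$ at $\pm M^{\varepsilon-1/2}$ now gives
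$$
rM^{-1-\varepsilon}\le2M^{\varepsilon-1/2}d_{\mathrm{TV}}(\mu,\nu)+O(M^{-2}).
$$
Since $r/\sqrt M=M^{-\gamma}$, the lower bound follows. ∎

### Proof of Corollary 1

Carlier and Laborde (2020) show that a kernel that is bounded, and bounded away from zero, can be scaled to have uniform margins by bounded potentials. So there are bounded functions $\phi_j$ such that $c(u)=\exp\{-\psi(u)+\sum_j\phi_j(u_j)\}$ is a copula density. The equations
$$
e^{-\phi_j(u_j)}=\int e^{-\psi(u)+\sum_{k\ne j}\phi_k(u_k)}\prod_{k\ne j}\mathrm du_k
$$
provide $C^d$ versions of the $\phi_j$, so $c$ is regular. The sum $\sum_{x\in\sigma}\sum_j\phi_j(x_j)$ is the same for every Latin ensemble, so $\nu_M$ is the required law. The claim follows from Theorem 1 and the rejection step of Section 2.2. ∎

### Proof of Theorem 2

We follow the proofs of Propositions 2 and 3 and track the constants. Let $K$ denote a quantity $M^{C\rho}$, where $C$ depends only on $d$ and may increase finitely many times. For large $M$, it absorbs constants and powers of $\log M$.

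*Change of scale.* Replace each level by its normal score $\Phi^{-1}(\tau_i)$. Replace $[0,1]$ by the interval $\mathcal I$ spanned by these scores, whose endpoints have modulus at most $\sqrt{2\log(M+1)}$. Replace $U$ by the uniform distribution on the scores, so that $\alpha_M=0$.

If $R$ is the correlation matrix, then on this scale
$$
c(x)=(\det R)^{-1/2}\exp\{-x^\top(R^{-1}-I)x/2\}.
$$
For small $\rho_d$, the function $1/c$, and all derivatives of $c$ of order at most $d$, are bounded by $Ce^{C\rho|x|^2}$. They are therefore bounded by $K$ on $\mathcal I^d$.

The distribution functions of $U$ and the standard normal law differ by at most $1/M$. Outside $\mathcal I$, the normal integral of $e^{C\rho t^2}$ is at most $K/M$. Integration by parts on $\mathcal I$ then shows that the univariate and bivariate margins of $c$, computed with $U$, are within $K/M$ of their Gaussian values in $C^1$ norm.

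Define $B$ on mean-zero functions in $L^2(U)$, using these bivariate margins centred in both variables. The same approximation gives
$$
\|B\|_{\mathrm{HS}}^2=\sum_{j\ne k}\frac{R_{jk}^2}{1-R_{jk}^2}+o(1)\le\frac14
$$
if $\rho_d$ is small.

*The unused levels.* Equations (5) and (6) now hold with $K$ in place of $C$, and with an additional error $K/M$ in the expansions of $z_n$ and $h_n$. Thus $\|\omega_n\|\le K\|\alpha_n\|^2+K/M$, and $\Psi_{n,m}$ has norm at most $K(m/n)^{1/2}$. The additional error contributes at most $K(Mn)^{-1/2}$ to (7).

The martingale bound gives $\|N_n\|\le Kn^{-1/2}$ for all $n$, outside an event of probability $O(M^{-D})$ for every $D$. The downward induction applies while $n$ exceeds a sufficiently large quantity of the form $K$. For smaller $n$, we use $\|\alpha_n\|\le K$. Outside the exceptional event, we obtain $\|\alpha_n\|+\sup|h_{n,j}|\le Kn^{-1/2}$, and hence $|\theta_k|\le Kk^{-1/2}$ for $k\ge1$.

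*Exchanges.* Choose an integer $n_0\le K$ with the following properties: (14) holds with error $K/m^2$ for $m\ge n_0$; these errors sum to at most one; and $|\theta_k|\le1$ for $k\ge n_0$.

Restrict the sums defining $G$, $G_0$ and $\ell$ to $k\ge n_0$. Then $G_0\ge M/K$ and $|\ell|\le K\sqrt M$. As in (15), the terms of $A(x,y)$ with $\min\{k,l\}\ge n_0$ sum to
$$
G_0^2-G_0\{\ell(x)+\ell(y)\}+O(KM).
$$

There are $O(n_0M)$ other terms. In each of them, the factors of (10) with $m>n_0$ have bounded product, by (14). The factors with $m\le n_0$ have product at most $Cn_0^{2d}$, by (12). The leading factor is at most $K$. These terms therefore contribute $O(KM)$ in total.

For small $\rho_d$, it follows that $A(x',y')/A(x,y)=1+O(K/M)$ outside the exceptional event. On that event, the ratio is still at most $M^C$. So (11) gives $\mathbb E_\nu\Gamma f\le K$. Proposition 1 applies with $\kappa\le K$, and yields $d_{\mathrm{TV}}(\mu,\nu)^2\le K/M$. Decreasing $\rho_d$ if necessary ensures that $C_d\rho_d<1/2$. ∎
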